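# SHARP SIZE BOUNDS FOR ε-PARETO DESCRIPTIONS OF MULTIOBJECTIVE FRACTIONAL PROGRAMS WITH ARBITRARY DENOMINATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $p\ge2$ ratios with values in $[0,1]$. The ratios use $d$ positive denominators with values in $[1/\kappa,1]$, where $\kappa=\infty$ is allowed. Up to factors depending only on $p$, the worst-case number of feasible points whose mixtures $\varepsilon$-dominate the whole problem is shown to be
$$\varepsilon^{-(p-1)/2}\,\min\{1+\log\kappa,\ 1/\varepsilon\}^{(d-1)/2}.$$
Thus, with no lower bound on the denominators, the exponent is $(p+d-2)/2$. The number of valid inequalities needed to bound all mixtures from below has the same order. The upper bounds need no convexity, and linear fractional programs attain them. For convex data on a compact set, one list of Lagrange multipliers of this size certifies every approximate Pareto solution, with an extra tolerance $\varepsilon$ and with no constraint qualification.

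2020 *Mathematics Subject Classification.* Primary: 90C32; Secondary: 90C29, 52A27.

*Key words and phrases.* Fractional programming; ε-Pareto solutions; polyhedral approximation; Lagrange multipliers.

## 1. Introduction

A vector optimization problem is normally solved only up to a tolerance. This has led to a theory of approximate solutions and their multipliers; see Loridan [12], Strodiot et al. [18] and, for ratios, Liu and Yokoyama [11]. Gupta, Shiraishi and Yokoyama [9] used exact penalties to obtain multiplier conditions, free of constraint qualifications, near a given ε-Pareto solution of a fractional program. Such conditions treat one solution at a time. We ask how many solutions and how many multipliers are needed to describe the whole Pareto front.

Two answers are classical. For $p$ bounded objectives, a grid argument gives $O(\varepsilon^{-(p-1)})$ solutions; compare Papadimitriou and Yannakakis [15]. For convex objectives one may take convex combinations, as in the convex Pareto sets of Diakonikolas and Yannakakis [6]. The theorems of Dudley [7] and of Bronshtein and Ivanov [5] then give $O(\varepsilon^{-(p-1)/2})$ inequalities and points. Algorithms with this rate are analysed in [1, 2].

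The convex bound covers ratios with one common denominator. With $d\ge2$ denominators the front need not be convex. One can still apply [5] to the cone of all numerators and denominators. This gives $O((\kappa/\varepsilon)^{(p+d-2)/2})$ points when the denominators vary by a factor $\kappa$, and nothing when $\kappa=\infty$. Approximation methods for fractional and quasiconvex problems are given in [8, 17, 19]. As far as we know, the published literature contains no bound better than those just described.

In this paper we determine the worst-case size for every $p\ge 2$, $d\le p$, $\kappa\in[1,\infty]$ and $\varepsilon\in(0,1]$. For ratios with values in $[0,1]$, it is
$$\Phi=\varepsilon^{-(p-1)/2}\,\min\{1+\log\kappa,\ 1/\varepsilon\}^{(d-1)/2},\tag{1.1}$$
up to factors depending only on $p$. Each denominator after the first therefore costs a factor $\sqrt{1+\log\kappa}$, and never more than $\varepsilon^{-1/2}$. For example, $p$ ratios with two unrestricted denominators need order $\varepsilon^{-p/2}$ points. The grid bound is sharp only when $d=p$ and $\kappa$ is exponentially large in $1/\varepsilon$.

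Several ideas in the proof are borrowed. Counting Macbeath regions by primal and dual volumes goes back to Arya et al. [3] and Naszódi et al. [14]. The net on an enclosing sphere is the device of [5, 7]. The cells in Theorem 3.1 were suggested by Minty's parametrization of monotone sets [13]. The main new ingredients are a volume product inequality on a product of quadrics (Lemma 3.1) and the construction of those cells, which tie the magnitude of each denominator to the values of its ratios.

Section 2 contains the definitions and standard tools. Section 3 proves an approximation theorem for convex cones. In Section 4 we apply it to the primal and dual cones of a fractional program, derive the multiplier rule, and prove the lower bounds.

## 2. Preliminaries

Consider the problem
$$\text{(FP)}\qquad\text{Minimize}\quad r(x)=\left(\frac{f_1(x)}{g_{j(1)}(x)},\dots,\frac{f_p(x)}{g_{j(p)}(x)}\right)\quad\text{subject to } x\in S,$$
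where $p\ge2$ and $j(\cdot)$ maps $\{1,\dots,p\}$ onto $\{1,\dots,d\}$. Put $I_j=\{i:j(i)=j\}$ and $p_j=|I_j|$. For $v\in\mathbb R^p$ write $v^j=(v_i)_{i\in I_j}$. Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$. The letters $c,C$ denote positive constants depending only on $p$. We fix $0<\varepsilon\le1$ and $1\le\kappa\le\infty$, with $1/\infty=0$.

We always assume:

**(H1)** $S$ is a nonempty set on which $g_j>0$, $\ 1/\kappa\le g_j\le1$ and $0\le f_i\le g_{j(i)}$.

For the multiplier rule we also assume:

**(H2)** $S=\{x\in\Omega:q(x)\le0,\ \tilde q(x)=0\}$, where $\Omega\subset\mathbb R^n$ is compact and convex. The functions $f_i$, $-g_j$ and the finitely many components of $q$ are continuous and convex on $\Omega$, and $\tilde q$ is affine. The bounds on $g_j$ in (H1) hold on $\Omega$.

**Definition 2.1.** Let $\theta\in\mathbb R^p_+$. A point $\bar x\in S$ is a *$\theta$-Pareto solution* if no $x\in S$ satisfies $r(x)\le r(\bar x)-\theta$ and $r(x)\ne r(\bar x)-\theta$.

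A *mixture* is a finitely supported probability measure $\pi$ on $S$. Its ratios are $r_i(\pi)=\int f_i\,d\pi\big/\int g_{j(i)}\,d\pi$.

**Definition 2.2.** A set $Y\subset S$ is *$\varepsilon$-generating* if, for every mixture $\pi$, some mixture $\pi'$ supported on $Y$ satisfies $r(\pi')\le r(\pi)+\varepsilon\mathbf 1$.

Under (H2), the barycentre of $\pi'$ is feasible and its ratios are at most $r(\pi')$. Every feasible point is then $\varepsilon$-dominated by a point of $\operatorname{conv}Y$.

**Definition 2.3.** A *cut* is a pair $(a,b)\in\mathbb R^p_+\times\mathbb R^d$ with $a\neq0$ and $a\cdot f\ge b\cdot g$ on $S$. A finite list of cuts *excludes* $u\in\mathbb R^p$ if some convex combination $(\lambda,\beta)$ of its members satisfies
$$\sum_{j=1}^d(\beta_j-\lambda^j\cdot u^j)\,\gamma_j\ge0\qquad\text{for all }\gamma\in[1/\kappa,1]^d.\tag{2.1}$$
The list is *$\varepsilon$-complete* if it excludes $v-\varepsilon\mathbf 1$ for every $v\le\mathbf 1$ such that no mixture has $r(\pi)<v$.

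Condition (2.1) is a finite linear system in the weights of the combination. It implies $\sum_i\lambda_i(f_i-u_ig_{j(i)})\ge0$ on $S$, and so it proves that no mixture has $r(\pi)<u$.

We use the following standard results.

* *John's theorem* [10]. A symmetric convex body in $\mathbb R^n$ lies in $\sqrt n$ times its inscribed ellipsoid of largest volume.
* *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
* *The Remez inequality* [4, Section 5.1], in the following form. A polynomial $P$ of degree at most $n$ satisfies $|P|\ge c_n\max_I|P|$ on at least half of any compact interval $I$, where $c_n>0$ depends only on $n$.
* *The minimax theorem* [16, Section 37]. A continuous convex-concave function on a product of compact convex sets has a saddle point.

Let $D\subset\mathbb R^{2p}_+$ be closed and convex. For $z\in\operatorname{int}D$ define the norm
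$$\|h\|_z=\inf\{t>0:z\pm h/t\in D\}.$$
Its unit ball, centred at $z$, is the Macbeath region of $z$. For $z,z'\in\operatorname{int}D$ put
$$\delta(z,z')=\log\bigl(1+\max\{\|z'-z\|_z,\|z'-z\|_{z'}\}\bigr).$$

**Lemma 2.1.** *If $s=\|z'-z\|_z$, then*
$$(1-s)\|h\|_{z'}\le\|h\|_z\le(1+s)\|h\|_{z'}.\tag{2.2}$$
*The function $\delta$ is a metric. A $\sigma$-separated subset of a $\delta$-ball of radius $R$ has cardinality bounded in terms of $p,\sigma,R$.*

*Proof.* If $\|h\|_z\le1-s$, then $z'\pm h\in D$. This gives the first inequality. For $s>0$ we have $z''=z-(z'-z)/s\in D$ and $z=(z'+sz'')/(1+s)$. Hence $z'\pm h\in D$ implies $z\pm h/(1+s)\in D$, which gives the second.

By (2.2),
$$1+\|y-z\|_z\le(1+\|z'-z\|_z)(1+\|y-z'\|_{z'}),$$
and the triangle inequality for $\delta$ follows. On the $\delta$-ball of radius $R$ about $z$, all the norms are within a factor $e^R$ of $\|\cdot\|_z$. A comparison of volumes in this norm proves the last assertion. □

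## 3. Approximation of Convex Cones

This section does not refer to (FP), and $f,g$ denote coordinates. Up to the end of Proposition 3.1 we write $z=(f,g)\in\mathbb R^{2p}$, $w=(a,b)\in\mathbb R^{2p}$ and $\langle w,z\rangle=a\cdot f-b\cdot g$. Products and quotients of vectors are componentwise. Let
$$Q=\{X=(z,w):g>0,\ af=bg\},\qquad v(X)=f/g,\qquad\tau(X)=a/g.$$
For $X,X'\in Q$, direct substitution gives
$$\begin{aligned}\langle w,z'\rangle&=\sum_ia_ig_i'(v_i'-v_i),\\ \langle w,z'\rangle+\langle w',z\rangle&=\sum_ig_ig_i'(\tau_i-\tau_i')(v_i'-v_i).\end{aligned}\tag{3.1}$$

The following lemma is the central estimate. Its constant does not depend on the norm.

**Lemma 3.1.** *Let $|\cdot|$ be a Euclidean norm on the $z$-space, with dual norm $|\cdot|_*$, and put $|X|^2=|z|^2+|w|_*^2$. Let $X^0\in Q$, and suppose that $|g_i|\le g_i^0|z|$ for all $z=(f,g)$ and all $i$. Then $B=\{X\in Q:|X-X^0|\le\frac12\}$ satisfies*
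$$\operatorname{vol}v(B)\cdot\operatorname{vol}\tau(B)\ge c\prod_i(g_i^0)^{-2}.$$

*Proof.* Divide $(f_i,g_i)$ by $g_i^0$, multiply $(a_i,b_i)$ by $g_i^0$, and transport the norms. This multiplies $\tau_i$ by $(g_i^0)^2$, so we may assume $g^0=\mathbf 1$. The symmetric form $\omega(X,X')=\langle w,z'\rangle+\langle w',z\rangle$ is the inner product of $JX$ with $X'$, where $J$ is an orthogonal involution.

For $X\in Q$ define three vectors supported on the coordinates $(f_i,g_i,a_i,b_i)$:
$$x_i=(v_i,1,\tau_i,\tau_iv_i),\qquad\xi_i=(1,0,0,\tau_i),\qquad\zeta_i=(0,0,1,v_i).$$
We have $\omega(\xi_i,\zeta_i)=1$, and all other $\omega$-products of these vectors vanish. For $0\le k\le p$ consider the $2p$ vectors
$$x_1,\dots,x_p,\quad\xi_1,\dots,\xi_k,\quad\zeta_{k+1},\dots,\zeta_p.$$
Let $\Lambda_k(X)$ be their span, and let $N_k(X)$ be the volume of their parallelepiped. Since
$$x_i-v_i\xi_i=(0,1,\tau_i,0),\qquad x_i-\tau_i\zeta_i=(v_i,1,0,0),$$
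both $\Lambda_k$ and $N_k$ depend only on $\tau_1,\dots,\tau_k,v_{k+1},\dots,v_p$. Moreover $X\in\Lambda_k(X)$. Every point of $\Lambda_k(X)$ with $g>0$ lies in $Q$ and has the same values of these parameters.

For $k\ge1$, let $\ell_k(X)$ be the norm of the functional $f_k-v_k(X)g_k$ restricted to $\Lambda_k(X)$. We claim that
$$\ell_k(X)^2=N_{k-1}(X)/N_k(X).\tag{3.2}$$
Let $Y$ be the span of the $2p-1$ generators common to $\Lambda_{k-1}$ and $\Lambda_k$. Let $\xi,\zeta$ be the components of $\xi_k,\zeta_k$ orthogonal to $Y$. The functional vanishes on $Y$ and equals $1$ at $\xi$. Hence $\ell_k=1/|\xi|$, while $N_{k-1}/N_k=|\zeta|/|\xi|$.

The form $\omega$ vanishes on $\Lambda_{k-1}$ and on $\Lambda_k$. Therefore $Y\perp JY$, and $\xi,\zeta$ lie in the plane $(Y+JY)^\perp$. This plane has the orthogonal basis $\xi,J\xi$. The equations $\omega(\zeta,\zeta)=0$ and $\omega(\xi,\zeta)=1$ force $\zeta=J\xi/|\xi|^2$. This proves (3.2).

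Now put
$$U_k(X)=\{u\in\mathbb R^k:(u,v_{k+1}(X),\dots,v_p(X))\in v(B)\}.$$
We prove by induction on $k$ that
$$\operatorname{vol}_kU_k(X)\ge c\left(\frac{N_0(X)}{N_k(X)}\right)^{1/2}\quad\text{if }X\in Q,\ \ |X-X^0|\le\frac{p-k}{2p}.\tag{3.3}$$
For $k=0$ this holds, a point having volume one.

Let $k\ge1$. Put $\ell=\ell_k(X)$ and $X_t=X+t\xi/|\xi|$ for $0\le t\le1/(2p)$. Then $\frac12\le g_i(X_t)\le\frac32$ and $X_t\in\Lambda_k(X)$. So $X_t\in Q$, the induction hypothesis applies to $X_t$, and $\Lambda_k,N_k$ do not depend on $t$. Further,
$$v_k(X_t)-v_k(X)=\frac{t\ell}{g_k(X_t)}\in[0,\ell],\qquad\frac{d}{dt}v_k(X_t)=\frac{\ell\,g_k(X)}{g_k(X_t)^2}\ge\frac{2\ell}9.$$
The functional $g_k$ has norm at most one, so $\ell_k(X_t)\le2\ell$. By (3.2), $N_{k-1}(X_t)\le4\ell^2N_k(X)$.

Next, $N_0(X_t)^2\prod_ig_i(X_t)^4$ is the Gram determinant of the vectors $(f_i,g_i,0,0)$ and $(0,0,g_i,f_i)$ formed at $X_t$. It is a polynomial in $t$ of degree at most $4p$. By the Remez inequality, $N_0(X_t)\ge cN_0(X)$ on at least half of the interval.

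The slice of $U_k(X)$ at $u_k=v_k(X_t)$ is $U_{k-1}(X_t)$. Hence Fubini's theorem gives
$$\operatorname{vol}_kU_k(X)\ge c\int_0^{1/(2p)}\left(\frac{N_0(X_t)}{N_{k-1}(X_t)}\right)^{1/2}\ell\,dt\ge c\left(\frac{N_0(X)}{N_k(X)}\right)^{1/2}.$$
This proves (3.3). Taking $k=p$ gives $\operatorname{vol}v(B)\ge c(N_0(X^0)/N_p(X^0))^{1/2}$.

We used only two properties of the norm on $\mathbb R^{4p}$: the existence of $J$, and $|g_i|\le|X|$. Both survive the exchange of $f$ and $a$. This exchange preserves $Q$ and $\omega$, and it swaps $v$ with $\tau$ and $N_0$ with $N_p$. Hence $\operatorname{vol}\tau(B)\ge c(N_p(X^0)/N_0(X^0))^{1/2}$. Multiplying the two bounds completes the proof. □

Call a closed convex set $D\subset\mathbb R_+^p\times[0,1]^p$ *admissible* if it has interior points and $D+(\mathbb R^p_+\times\{0\})=D$. For $v\in\mathbb R^p$ put $M_v=\{(vg,g):g\in\mathbb R^p\}$. The next lemma adapts John's variational argument.

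**Lemma 3.2.** *Let $D$ be admissible, and suppose that $f<vg$ at some point of $D$. Then there are $z\in M_v\cap\operatorname{int}D$, a vector $w=(\lambda,\lambda v)$ and a Euclidean norm $|\cdot|$ such that $\|\cdot\|_z\le|\cdot|\le\sqrt{2p}\,\|\cdot\|_z$ and*
$$|y-z|\le\langle w,y\rangle+4p\qquad\text{for all }y\in D.\tag{3.4}$$

*Proof.* The compact set $M_v\cap D$ meets $\operatorname{int}D$: take an interior point with $f<vg$ and increase $f$.

For $z\in\operatorname{int}D$, let $\Psi(z)$ be the logarithm of the largest volume of an ellipsoid in $D$ centred at $z$. Such ellipsoids lie in the box $[0,2z]$. Hence $\Psi$ is finite, and it tends to $-\infty$ at each boundary point of $D$. It is concave, because ellipsoids are images of the unit ball under positive definite matrices and $\log\det$ is concave.

Let $z$ maximize $\Psi$ on $M_v\cap\operatorname{int}D$. Some supergradient $w$ of $\Psi$ at $z$ vanishes on $M_v$ [16, Theorem 27.4], so $w=(\lambda,\lambda v)$. Let $|\cdot|$ be the norm of the largest ellipsoid at $z$, with inner product $(\cdot,\cdot)$. John's theorem gives the comparison of norms.

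For $y\in D\setminus\{z\}$ and $0<t<1$, put $h=y-z$. The map
$$x\mapsto z+(1-t)x+\tfrac t2\bigl(1+(x,h)/|h|\bigr)h$$
sends the unit ball onto an ellipsoid in $D$ with centre $z+th/2$. Therefore
$$(2p-1)\log(1-t)+\log(1-t+t|h|/2)\le t\langle w,h\rangle/2.$$
Divide by $t$, let $t\to0$, and use $\langle w,z\rangle=0$. □

**Proposition 3.1.** *Let $D$ be admissible and $0<\eta\le1$. Let $V$ be the set of $v\in[0,3]^p$ such that $f\le vg-\eta\mathbf 1$ at some point of $D$. Then there is $P\subset\operatorname{int}D$ with $|P|\le C\eta^{-(p-1)/2}$ such that $\operatorname{conv}P$ meets $M_v$ for every $v\in V$.*

*Proof.* For $v\in V$ fix $z_v$, $w_v=(\lambda,\lambda v)$ and $|\cdot|_v$ as in Lemma 3.2. We apply (3.4) in three ways.

* On the ray from $z_v$ in the direction $(e_i,0)$, it gives $0<|(e_i,0)|_v\le\lambda_i$.
* At the point in the definition of $V$, it then gives $\lambda_i\le4p/\eta$.
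* On the unit ball about $z_v$, it gives $|w_v|_*\le4p$.

This ball lies in $\mathbb R^{2p}_+$, so each coordinate functional has norm at most its value at $z_v$. Thus Lemma 3.1 applies at $(z_v,w_v)$. Let $B_v$ be the resulting set. On $B_v$, each of $f_i,g_i,a_i$ is between $\frac12$ and $\frac32$ times its value at the centre. For $(z,w)\in B_v$ and $y\in D$, we have $z\in\operatorname{int}D$ and
$$\langle w,y\rangle=\langle w,y-z_v\rangle+\langle w,z_v-z\rangle\ge\tfrac12|y-z_v|_v-7p.\tag{3.5}$$

Let $V_0\subset V$ be finite, with the points $z_v$, $v\in V_0$, at mutual $\delta$-distance at least $\log(1+\frac1{4p})$. We estimate $|V_0|$.

Suppose that $X\in B_v$ and $X'\in B_u$ satisfy $v(X)=v(X')$ or $\tau(X)=\tau(X')$. By (3.1) and (3.5),
$$|z'-z_v|_v+|z-z_u|_u\le28p.$$
By (2.2), $\|\cdot\|_z\le2|\cdot|_v$ and $\|\cdot\|_{z'}\le2|\cdot|_u$. Hence $\delta(z,z')\le C$, and both $\delta(z_v,z)$ and $\delta(z',z_u)$ are at most $\log2$. So $\delta(z_v,z_u)\le C$. By Lemma 2.1, no point lies in more than $C$ of the sets $v(B_u)$, $u\in V_0$. The same holds for the sets $\tau(B_u)$.

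Divide $V_0$ into classes according to the numbers
$$\alpha_i=2^{-m_i}\,4p/\eta,\qquad\gamma_i=2^{-l_i}\qquad(m_i,l_i=0,1,2,\dots)$$
for which $\alpha_i/2<\lambda_i\le\alpha_i$ and $\gamma_i/2<g_i(z_v)\le\gamma_i$. Fix a class with $N$ members, and put $\Pi=\prod_i\alpha_i\gamma_i$. Let $U$ and $W$ be the unions, over this class, of the sets $v(B_u)$ and $\tau(B_u)$. Then
$$U\subset[0,9]^p,\qquad W\subset\prod_i[0,6\alpha_i/\gamma_i].$$

Suppose that two points of $U$ differ only in coordinate $i$. The first identity in (3.1), together with (3.5), shows that they differ by at most $112p/(\alpha_i\gamma_i)$. Thus $\operatorname{vol}U\le C/(\alpha_i\gamma_i)$ for every $i$, and so $\operatorname{vol}U\le C\Pi^{-1/p}$. Lemma 3.1, the Cauchy–Schwarz inequality and the bounded overlap now give
$$N\le C\Bigl(\operatorname{vol}U\cdot\operatorname{vol}W\cdot\prod_i\gamma_i^2\Bigr)^{1/2}\le C\,\Pi^{(p-1)/(2p)}.$$
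Since $p\ge2$, the sum over all $m_i,l_i$ is a convergent product of geometric series. Hence $|V_0|\le C\eta^{-(p-1)/2}$.

Choose $V_0$ maximal. For $u\in V_0$, put into $P$ the $4p$ points $z_u\pm h/2$, where $h$ runs through a $|\cdot|_u$-orthonormal basis. For each $v\in V$, some $u\in V_0$ has $\|z_v-z_u\|_{z_u}<1/(4p)$. Then $|z_v-z_u|_u<1/(2\sqrt{2p})$, so $z_v\in\operatorname{conv}P$. □

We now pass to the space $E=E_1\times\dots\times E_d$, where $E_j=\mathbb R^{p_j+1}$.

**Proposition 3.2.** *Let $Z\subset E$ be bounded and convex, and let $0<\eta\le1$. There is $P\subset Z$ with $|P|\le C\eta^{-(p-1)/2}$ and the following property. Suppose that $z\in Z$, that $w_j$ is a linear functional of the $j$-th block, and that*
$$w_j(z)<0,\qquad w_j(z)\le-\eta\sup_Zw_j\qquad(1\le j\le d).$$
*Then some $z'\in\operatorname{conv}P$ has $w_j(z')<0$ for all $j$.*

*Proof.* Let $z$ and the $w_j$ be as stated. Put $\|w_j\|=\sup_Z|w_j|$, $\alpha_j=-w_j(z)$ and $\mu_j=-\inf_Zw_j$. Then $0<\|w_j\|\le\max\{\alpha_j/\eta,\mu_j\}$. Choose $y^j\in Z$ with $w_j(y^j)\le-\mu_j/2$. The point $\tilde z=(1-\frac\eta4)z+\frac\eta{4d}\sum_jy^j$ lies in $Z$, and
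$$w_j(\tilde z)\le-\frac{\alpha_j}2-\frac{\eta\mu_j}{8d}\le-(p+1)\eta'\|w_j\|,\qquad\eta'=\frac\eta{8d(p+1)}.\tag{3.6}$$

Let $Z_j$ be the projection of $Z$ to $E_j$. Apply Auerbach's lemma in the span of $Z_j$, with unit ball $\overline{\operatorname{conv}}(\pm Z_j)$, and add zero functionals if necessary. This gives $p_j+1$ coordinate functionals, depending only on $Z$ and bounded by $1$ in modulus on $Z$. On $Z$, the functional $w_j$ is a combination of them with coefficients at most $\|w_j\|$ in modulus.

Let $G_j$ be the coordinate of largest modulus at $\tilde z$, with its sign chosen to make it positive there. By (3.6), $G_j(\tilde z)\ge\eta'$. Call the other coordinates $x_i$, $i\in I_j$, with signs chosen so that their coefficients $c_i$ in $w_j$ are nonnegative. With $F_i=x_i+G_{j(i)}$, we have on $Z$
$$w_j=\sum_{i\in I_j}c_iF_i-\beta_jG_j$$
for some number $\beta_j$.

There are at most $C$ possible choices of indices and signs. For each choice put $Z'=\{y\in Z:|x_i(y)|\le G_{j(i)}(y)\text{ for all }i\}$, and let $D$ be the closure of the convex set
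$$D'=\{(f,g):\text{ for some }y\in Z',\ \ f_i\ge F_i(y)\text{ and }0\le g_i\le G_{j(i)}(y)\text{ for all }i\}.$$
If $D$ has interior points, it is admissible. In that case apply Proposition 3.1 with $\eta'$. Each resulting point lies in $\operatorname{int}D\subset D'$, and we put a corresponding $y\in Z'$ into $P$. The set $P$ has the required size and does not depend on $z$ or the $w_j$.

For the choice made from $\tilde z$, we have $\tilde z\in Z'$, and $D$ has interior points. Put
$$v_i=\frac{F_i(\tilde z)+\eta'}{G_{j(i)}(\tilde z)}\in(0,3].$$
By (3.6), $\sum_{i\in I_j}c_iv_i<\beta_j$. Proposition 3.1 gives a convex combination $(vg,g)$ of the points of $\operatorname{int}D$, with $g>0$. The same combination $z'$ of the corresponding points of $P$ satisfies $G_j(z')>0$ and $F_i(z')\le v_iG_{j(i)}(z')$. Hence $w_j(z')<0$ for all $j$. □

Write the points of $E$ as $z=(f,g)\in\mathbb R^p\times\mathbb R^d$, with blocks $(f^j,g_j)$. Put
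$$E_+=\{z\ne0:0\le f_i\le g_{j(i)}\text{ for all }i\}.$$
A *ratio vector* of $z\in E_+$ is any $v\in[0,1]^p$ with $f^j=g_jv^j$ for all $j$. It need not be unique, since some $g_j$ may vanish. From now on $|\cdot|$ is the standard Euclidean norm.

The next theorem is the source of both upper bounds in Section 4.

**Theorem 3.1.** *Let $K\subset E_+$ be a convex cone and let $1\le L\le\infty$. There is $P\subset K$ with*
$$|P|\le C\varepsilon^{-(p-1)/2}\min\{L,1/\varepsilon\}^{(d-1)/2}$$
*and the following property. For every ratio vector $v$ of a point $z\in K$ and every $\lambda\in\mathbb R^p$, some $(f',g')\in\operatorname{conv}P$ satisfies*
$$\lambda^j\cdot(f'^j-g_j'v^j)\le2\varepsilon|\lambda^j|\Bigl(g_j'+e^{-L}\max_lg_l'\Bigr)\qquad(1\le j\le d).\tag{3.7}$$

*Proof.* It suffices to treat the case $|\lambda^j|=1$ for all $j$. For $0<s\le1$, take a $\sqrt s$-net on the sphere of radius $\sqrt p+1$ about the origin in each $\mathbb R^{p_j}$. The nets can be chosen so that their product $\mathcal Y$ has at most $Cs^{-(p-d)/2}$ points. For $y\in\mathcal Y$ put $\rho_j(u)=\frac12|u-y^j|^2$. On the unit cube, $0\le\rho_j\le R:=5p$.

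The ray $v^j-t\lambda^j$, $t\ge0$, meets the sphere at some $t\ge1$. Choose $y^j$ within $\sqrt s$ of this point. For every $u\in\mathbb R^{p_j}$,
$$\rho_j(u)-\rho_j(v^j)-t\lambda^j\cdot(u-v^j)=(v^j-t\lambda^j-y^j)\cdot(u-v^j)+\tfrac12|u-v^j|^2\ge-s.$$
Thus for each pair $(v,\lambda)$ there is $y\in\mathcal Y$ such that
$$\lambda^j\cdot(u-v^j)\le\max\{0,\ \rho_j(u)-\rho_j(v^j)+s\}\qquad\text{for all }u\text{ and }j.\tag{3.8}$$

*Case 1: $L\varepsilon\ge1$.* Take $s=\varepsilon$. For each $y\in\mathcal Y$, classify the pairs $(z,v)$ by the integers $\lceil\rho_j(v^j)/\varepsilon\rceil$, $j<d$. From each nonempty class choose a pair $(z',v')$ that minimizes $\rho_d(v'^d)$ to within $\varepsilon$, and put $z'$ into $P$. Then
$$|P|\le C\varepsilon^{-(p-d)/2-(d-1)}=C\varepsilon^{-(p-1)/2-(d-1)/2}.$$
The representative of the class of $(z,v)$ has $\rho_j(v'^j)\le\rho_j(v^j)+\varepsilon$ for all $j$. Now (3.8) gives (3.7).

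*Case 2: $\eta:=L\varepsilon<1$.* Take $s=1/L$. For $y\in\mathcal Y$ put
$$H_j(z)=g_j\exp\bigl(L\rho_j(f^j/g_j)\bigr),$$
with $H_j=0$ if $g_j=0$. This is the perspective of a convex function, so it is convex on $E_+$. Also $g_j\le H_j\le e^{RL}g_j$.

Let $\bar k=\lceil(R+2)L\rceil$. For $y\in\mathcal Y$, $1\le m\le d$ and an integer vector $k\in[-\bar k,\bar k]^d$ with $k_m=0$, define the *cell*
$$Z=\{z\in K:\ g_m\ge e^{-RL},\ \ H_j(z)\le e^{k_j}\text{ for all }j\}.$$
Each cell is bounded and convex. There are at most $CL^{(p-d)/2+d-1}$ cells.

Call $j$ *small* if $k_j=-\bar k$. Enlarge $Z$ to a convex set $Z^+$ by allowing each $f^j$ with small $j$ to move by at most $\eta e^{-\bar k}$ in norm. Apply Proposition 3.2 to $Z^+$ with parameter $\eta/(3\sqrt p)$. For each resulting point, put into $P$ a point of $Z$ from which it was obtained. Over all cells,
$$|P|\le CL^{(p-d)/2+d-1}(L\varepsilon)^{-(p-1)/2}=CL^{(d-1)/2}\varepsilon^{-(p-1)/2}.$$

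Given $z,v,\lambda$, take $y$ as in (3.8), and let $g_m$ be the largest denominator of $z$. Rescale $z$ so that $H_m(z)=1$. Then $e^{-RL}\le g_m\le1$ and $H_j(z)\le e^{RL}$ for all $j$. Hence $z$ lies in the cell with
$$k_j=\max\{-\bar k,\lceil\log H_j(z)\rceil\}.$$

If $j$ is not small, put $w_j(z')=\lambda^j\cdot(f'^j-g_j'v^j)-\varepsilon g_j'$. Then $w_j(z)=-\varepsilon g_j<0$. By (3.8) and the inequality $\max\{0,1+t\}\le e^t$, every $z'\in Z$ satisfies
$$w_j(z')\le\frac{g_j}L\,\frac{H_j(z')}{H_j(z)}\le\frac{e\,g_j}L.$$
The same upper bound $eg_j/L$ holds on $Z^+$, since this block is unchanged.

If $j$ is small, put $w_j(z')=\lambda^j\cdot(f'^j-g_j'v^j)$. Then $w_j\le(\sqrt p+1)e^{-\bar k}$ on $Z^+$. Obtain $z^+\in Z^+$ from $z$ by subtracting $\eta e^{-\bar k}\lambda^j$ from $f^j$ for each small $j$. For these $j$ we have $w_j(z^+)=-\eta e^{-\bar k}$.

Thus $z^+$ and the $w_j$ satisfy the hypothesis of Proposition 3.2. Passing back from $Z^+$ to $Z$, we obtain $z'\in Z\cap\operatorname{conv}P$ with $w_j(z')<0$ whenever $j$ is not small. For small $j$,
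$$w_j(z')\le\eta e^{-\bar k}\le L\varepsilon e^{-2L}g_m'\le\varepsilon e^{-L}g_m'.$$
This proves (3.7). □

## 4. ε-Generating Sets and ε-Optimality Conditions

We return to (FP), with $\Phi$ as in (1.1). Dividing $\varepsilon$ by a constant changes $\Phi$ by at most a constant factor.

**Theorem 4.1.** *Under* (H1), *the problem* (FP) *has an $\varepsilon$-generating set with at most $C\Phi$ points.*

*Proof.* Let $K$ be the set of nonzero nonnegative combinations of the vectors $(f(x),g(x))$, $x\in S$. Apply Theorem 3.1 with $L=1+\log\kappa$ and tolerance $\varepsilon/4$. On $K$ we have $e^{-L}\max_lg_l\le g_j$ for all $j$.

Let $v=r(\pi)$ for a mixture $\pi$. For each $\lambda$ in the unit simplex, summing (3.7) over $j$ gives a point $(f',g')\in\operatorname{conv}P$ with
$$\sum_i\lambda_i\bigl(f_i'-(v_i+\varepsilon)g_{j(i)}'\bigr)\le0.$$
By the minimax theorem, one point of $\operatorname{conv}P$ works for all $\lambda$. Its ratios are at most $v+\varepsilon\mathbf 1$.

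By Carathéodory's theorem, each point of $P$ is a positive combination of at most $p+d$ vectors $(f(x),g(x))$. The points $x$ that occur form the required set. □

The same theorem applies to the cone of cuts. There the weights play the part of denominators, and they may be arbitrarily small.

**Theorem 4.2.** *Under* (H1), *the problem* (FP) *has an $\varepsilon$-complete list of at most $C\Phi$ cuts, all with $b\ge0$.*

*Proof.* For a cut $(a,b)$ put $s_j=\sum_{i\in I_j}a_i$. Let $K$ be the convex cone of cuts with $0\le b_j\le s_j$ for all $j$. Fix $i_j\in I_j$. In block $j$, regard $s_j$ as the denominator, and regard the $a_i$ with $i\in I_j\setminus\{i_j\}$, followed by $b_j$, as the $p_j$ numerators. This linear change of coordinates places $K$ in $E_+$.

Apply Theorem 3.1 with $L=1+\log\kappa$ and tolerance $\varepsilon'=\varepsilon/(2\sqrt p\,(d+1))$. Our list consists of $P$ and the $p$ cuts $(e_i,0)$.

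Let $v\le\mathbf 1$, and suppose that no mixture has $r(\pi)<v$. If some $v_i<0$, then $(e_i,0)$ excludes $v-\varepsilon\mathbf 1$. So let $v\ge0$. The convex hull of the vectors $(f_i(x)-v_ig_{j(i)}(x))_i$, $x\in S$, misses the open negative orthant. Separation gives a cut $(a,b)\in K$ with $b_j=a^j\cdot v^j$.

In the new coordinates,
$$a'^j\cdot v^j-b_j'=\sum_{i\in I_j\setminus\{i_j\}}(v_i-v_{i_j})a_i'-b_j'+v_{i_j}s_j'.$$
This functional vanishes at $(a,b)$. It therefore has the form of the left side of (3.7), for a ratio vector of $(a,b)$ and a coefficient vector of norm at most $\sqrt p$. When $s_j=0$, we take $(0,\dots,0,v_{i_j})$ as block $j$ of that ratio vector.

Hence some $(a',b')\in\operatorname{conv}P$ satisfies
$$a'^j\cdot v^j-b_j'\le2\sqrt p\,\varepsilon'\bigl(s_j'+e^{-L}\max_ls_l'\bigr)\qquad(1\le j\le d).$$
For $\gamma\in[1/\kappa,1]^d$ we have $e^{-L}\max_ls_l'\le\sum_j\gamma_js_j'$. Multiplying by $\gamma_j$ and summing, we get
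$$\sum_j\gamma_j(a'^j\cdot v^j-b_j')\le\varepsilon\sum_j\gamma_js_j'.$$
This is (2.1) for $u=v-\varepsilon\mathbf 1$. □

We now attach multipliers to the cuts, using the penalty function employed in [9]. For a single cut this step is standard. The point is that one short list serves the whole front.

**Corollary 4.1.** *Assume* (H1) *and* (H2). *There are at most $C\Phi$ vectors $(a^k,b^k,\mu^k,\nu^k)$, with $\mu^k\ge0$, such that the $(a^k,b^k)$ form an $\varepsilon$-complete list of cuts and*
$$a^k\cdot f-b^k\cdot g+\mu^k\cdot q+\nu^k\cdot\tilde q>0\qquad\text{on }\Omega.\tag{4.1}$$
*Let $\bar x\in S$, $\theta\in\mathbb R^p_+$ and $u=r(\bar x)-\theta-\varepsilon\mathbf 1$.*

(i) *If $\bar x$ is a $\theta$-Pareto solution, then some convex combination $(\lambda,\beta,\mu,\nu)$ of these vectors satisfies* (2.1).

(ii) *If a convex combination satisfies* (2.1), *then*
$$\sum_i\lambda_i\bigl(f_i-u_ig_{j(i)}\bigr)+\mu\cdot q+\nu\cdot\tilde q>0\qquad\text{on }\Omega,\tag{4.2}$$
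*and $\bar x$ is a $(\theta+\varepsilon\mathbf 1)$-Pareto solution.*

*Proof.* Take an $\varepsilon/2$-complete list from Theorem 4.2. For a member $(a,b)$, define $s$ as in that proof, and put $\sigma=\frac\varepsilon2\min_\Omega s\cdot g>0$. The function $\phi=a\cdot f-b\cdot g$ is continuous and convex on $\Omega$, and nonnegative on $S$. The relatively open sets
$$\{x\in\Omega:\ \phi(x)+t\|q(x)^+\|_1+t\|\tilde q(x)\|_1>-\sigma\},\qquad t=1,2,\dots,$$
increase and cover $\Omega$. By compactness, one of them equals $\Omega$.

For this $t$, the penalty is the maximum of $\mu\cdot q+\nu\cdot\tilde q$ over $0\le\mu\le t\mathbf 1$ and $\|\nu\|_\infty\le t$. The minimax theorem gives one pair $(\mu,\nu)$ with $\phi+\mu\cdot q+\nu\cdot\tilde q>-\sigma$ on $\Omega$. Replace $b$ by $b-\frac\varepsilon2s$. Then (4.1) holds, and the new list is $\varepsilon$-complete.

If $\bar x$ is $\theta$-Pareto, passing to barycentres shows that no mixture has $r(\pi)<r(\bar x)-\theta$. This proves (i). Adding (2.1), with $\gamma=g(x)$, to the combined inequalities (4.1) gives (4.2). By (4.2), no $x\in S$ has $r(x)\le u$. This proves (ii). □

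Finally, we show that these bounds cannot be improved.

**Theorem 4.3.** *For every choice of $p_1,\dots,p_d$, $\kappa$ and $\varepsilon$, there are two linear fractional programs on polytopes in $\mathbb R^{p+d}$ satisfying* (H1) *and* (H2). *In the first, every $\varepsilon$-generating set has at least $c\Phi$ points. In the second, every $\varepsilon$-complete list has at least $c\Phi$ cuts.*

*Proof.* For $\varepsilon>1/8$ the number $\Phi$ is bounded and the assertion is trivial. Let $\varepsilon\le1/8$, $L=\min\{1+\log\kappa,1/\varepsilon\}$ and $k=L-1$. On $[0,1]^p$ put
$$\varphi_j(v)=\frac1p\sum_{i\in I_j}\Bigl(v_i-\frac{v_i^2}4\Bigr),\qquad\gamma_j(v)=e^{k(\varphi_j(v)-1)}\in[1/\kappa,1].$$
Let $\Sigma$ be the level set of $\sum_j\varphi_j$ in $[\frac14,\frac34]^p$ that passes through $\frac12\mathbf 1$. Put
$$T=160p,\qquad T'=(76pe^T)^{1/2},\qquad s=T\sqrt{\varepsilon/L}\ge T\varepsilon.$$
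Call $u,v\in\Sigma$ *close* if $|u-v|<T'\sqrt\varepsilon$ and $|\varphi_j(u)-\varphi_j(v)|<s$ for all $j$. Let $V\subset\Sigma$ be a maximal set with no two members close. It is finite.

The functions $\varphi_1,\dots,\varphi_{d-1}$, together with all but one coordinate from each $I_j$, form a bi-Lipschitz chart of $\Sigma$. Its constants depend only on $p$, and its image contains a ball of radius $c$. In this chart, the points close to a given point occupy volume at most $Cs^{d-1}\varepsilon^{(p-d)/2}$. Hence $|V|\ge c\Phi$.

For $u\in V$, let $z(u)\in\mathbb R^{p+d}$ have denominators $\gamma(u)$ and ratios $u$. Let $y(u)$ have the same denominators and ratios $u-2\varepsilon\mathbf 1$. For $v\in V$ define
$$\psi_v(f,g)=\sum_i\frac{1-v_i/2}{p\,\gamma_{j(i)}(v)}\,(f_i-v_ig_{j(i)}),\qquad A_{vu}=\psi_v(y(u)).$$
We claim that
$$A_{vv}\ge-2\varepsilon,\qquad A_{vu}\ge4\varepsilon\quad(u\ne v).\tag{4.3}$$

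Write $\Delta_j=\varphi_j(u)-\varphi_j(v)$ and $\sigma_j=\frac1p\sum_{i\in I_j}(1-v_i/2)$. Then $\sum_j\Delta_j=0$ and $\sum_j\sigma_j\le1$. Expanding the quadratic $\varphi_j$ at $v$ gives
$$A_{vu}=\sum_j(e^{k\Delta_j}-1)(\Delta_j-2\varepsilon\sigma_j)+\sum_je^{k\Delta_j}\frac{|u^j-v^j|^2}{4p}-2\varepsilon\sum_j\sigma_j.$$
The bound on $A_{vv}$ follows.

A term of the first sum is negative only if $0<\Delta_j<2\varepsilon\sigma_j$. Since $k\varepsilon\le1$, it is then at least $-13\varepsilon\sigma_j$. So the negative terms in the formula total at least $-15\varepsilon$. For $u\ne v$ it remains to find positive terms totalling at least $19\varepsilon$. There are three cases.

* Some $|\Delta_j|\ge s$, and $k\ge1$. Then $k\ge L/2$, and the $j$-th term of the first sum is at least $(1-e^{-ks})s/2\ge\min\{ks,1\}s/4\ge T\varepsilon/4$.
* Some $|\Delta_j|\ge s$, and $k<1$. Then $|u-v|\ge s$, and the second sum is at least $s^2/(4ep)\ge T^2\varepsilon/(8ep)$.
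* All $|\Delta_j|<s$. Then $k|\Delta_j|\le T$ and $|u-v|\ge T'\sqrt\varepsilon$, so the second sum is at least $19\varepsilon$.

This proves (4.3). In both programs, $f$ and $g$ are the coordinate functions of $\mathbb R^{p+d}$.

For the first program take $S=\operatorname{conv}\{z(u):u\in V\}$. Let $Y$ be $\varepsilon$-generating, and fix a convex representation $\sum_ut_uz(u)$ of each of its points. For $v\in V$, some mixture on $Y$ has all ratios below those of $v+2\varepsilon\mathbf 1$. Hence some point of $Y$ has $\sum_ut_uA_{vu}<0$. By (4.3), this forces $t_v>2/3$. Each point of $Y$ thus serves at most one $v$, so $|Y|\ge|V|$.

For the second program take
$$\Omega=\{(f,g):0\le f_i\le g_{j(i)},\ e^{-k}\le g_j\le1\},\qquad S=\{z\in\Omega:\psi_v(z)\ge0\text{ for all }v\in V\}.$$
Then $z(u)\in S$ and $y(u)\in\Omega$ for $u\in V$. Since $\psi_u\ge0$ on $S$, no mixture has $r(\pi)<u$. An $\varepsilon$-complete list therefore excludes $u-\varepsilon\mathbf 1$. By (2.1) with $\gamma=\gamma(u)$, one of its cuts is violated at $y(u)$.

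By Farkas' lemma, each cut satisfies $a\cdot f-b\cdot g\ge\sum_vt_v\psi_v$ on $\Omega$ for some $t\ge0$. If the cut is violated at $y(u)$, then $\sum_vt_vA_{vu}<0$. By (4.3), this gives $t_u>2\sum_{v\ne u}t_v$, which holds for at most one $u$. So the list has at least $|V|$ members. □

## Concluding remarks

Theorems 4.1–4.3 give the following worst-case orders, for solutions and for cuts alike.

| Variation of the denominators | Order |
|---|---|
| $\kappa$ bounded | $\varepsilon^{-(p-1)/2}$ |
| $\kappa$ a fixed positive power of $1/\varepsilon$ | $\varepsilon^{-(p-1)/2}(\log\frac1\varepsilon)^{(d-1)/2}$ |
| $\kappa\ge e^{1/\varepsilon}$, including $\kappa=\infty$ | $\varepsilon^{-(p+d-2)/2}$ |

The classical convex bound is the case $d=1$. The classical grid bound is the case $d=p$, $\kappa=\infty$. The upper bounds do not depend on the number of variables or constraints. Under (H2), the absence of a constraint qualification may force the multipliers in Corollary 4.1 to be large, but it does not affect the bound on their number.

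Our results concern the size of a description. We have not given an algorithm for finding one, nor optimized the dependence of the constants on $p$. We also leave open the sharp bound when each quotient $g_j/g_l$ has its own prescribed range.
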